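# Staleness as an External Field: Error Tolerance of Soft Attractive Gibbs Samplers and Exact Parallelism for Monotone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a sampler be run in parallel if its variables are strongly dependent? We study this question for programs whose updates are order-preserving and occur at independent Poisson times. Our main result concerns Gibbs sampling from attractive binary distributions whose conditional probabilities lie in $[b,1-b]$. If reads are stale by at most $\tau\le b/2$ sweeps, then after a short burn-in every execution lies between two serial samplers with external fields $\pm O(\tau/b)$. Conversely, adversarial delays move the long-run density of ones at least as far as a field $b^2\tau/2$ does, up to an additive $\tau$. Thus a family of such models with fixed $b$ tolerates a small constant staleness, in long-run error per variable, if and only if it has no first-order phase transition at zero added field. No weak-dependence condition is involved.

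We also show that every monotone program on $n$ variables with a fixed finite ordered alphabet, reversible or not, can be executed exactly from any initial state in $O(n^{3/4})$ expected rounds of parallel update evaluations per sweep. A random bias of fixed size between upward and downward moves reduces this to $\tilde O(\sqrt n)$. For the biased programs, this is optimal up to logarithms among black-box algorithms making polynomially many evaluations per round.

## 1 Introduction

The Petuum platform of Xing et al. [1] rests on the observation that iterative ML programs need less consistency than ordinary programs. Workers may read values that are stale by a bounded amount [2], and a scheduler may update several parameters at once if they are weakly dependent. The supporting theory in [1] covers convex stochastic gradient descent and regularized regression. Markov chain Monte Carlo is also among the platform's targets, but it is not analyzed. A sampler has no shrinking step size, so errors caused by stale reads keep arriving for as long as it runs.

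Later work analyzed samplers mainly under weak dependence. De Sa, Olukotun and Ré [3] bound the bias of asynchronous Gibbs sampling in terms of the total influence $\alpha$, and its mixing time under Dobrushin's condition $\alpha<1$. Under that condition, with state-independent delays, Daskalakis, Dikkala and Jayanti [4] bound the Hamming distance to a serial run. Their bound diverges as $\alpha\to1$. Gaussian targets are treated in [5], and a corrected sampler in [6].

For exact execution, Liu and Yin [7] obtain near-linear speedup when the Dobrushin influence matrix has bounded operator norm. Other parallel samplers assume high temperature [8, 9], or use a counting oracle [10], which is much stronger than a Gibbs update. These results do not identify where error tolerance ends, or whether weak dependence is needed at all.

We address both questions for *monotone* programs, in which raising one variable never lowers the value written to another. Examples include Gibbs samplers for ferromagnetic Ising models, binary segmentation models with submodular energies, and random-cluster models with cluster weight at least one. Threshold cascades and majority dynamics on directed networks are irreversible examples. Our results are as follows.

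1. **Staleness acts as an external field.** For attractive binary models with conditionals in $[b,1-b]$, the effect of staleness $\tau\le b/2$ is bounded above by a field $2\tau/b$ (Theorem 1). Its worst-case effect on the density of ones is bounded below by a field $b^2\tau/2$, up to an additive $\tau$ (Theorem 2). This gives a necessary and sufficient condition for error tolerance (Theorem 3). For example, the zero-field square-lattice Ising sampler is error tolerant exactly when $\beta\le\beta_c$.
2. **Monotonicity alone gives exact parallelism.** Under random update times, an increasing observable with values in $[0,1]$ has expected variation at most $2\sqrt n$ per sweep (Theorem 4). Hence, for a fixed alphabet, a speculative scheduler has linear speedup on order $n^{1/4}$ workers, from any start (Theorem 5). After a random bias of fixed size, the exponent improves to $1/2$, and no black-box method with polynomially many workers does better (Theorem 6).

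The closest precedent for Theorem 1 is due to Broman and Steif [11]. They use random thinning to compare the short-time extremes of a stationary *serial* spin system with a measure at a shifted field. In a stale execution, those extremes feed back into later updates. We control the feedback by placing each variable in a process with hidden state whose visible part is exactly Markov, in the spirit of Rogers and Pitman [12].

Our scheduler uses the standard guess-and-verify pattern [7, 10, 13, 14]. What is new is the bound on how often its guesses fail. That bound extends the $O(\sqrt n)$ total influence of monotone Boolean functions [15] to interacting dynamics, by semigroup interpolation [16].

## 2 Preliminaries: On Serial and Stale Execution

### 2.1 Monotone Programs

The model state is $x\in\{0,\dots,q-1\}^n$, ordered coordinatewise. Each variable has an independent rate-one Poisson clock, and each ring carries an independent seed $u$. One unit of time is a *sweep*, and contains $n$ updates on average.

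A *program* is a family of update functions $\Delta_j(x,u)$. It is *monotone* if every $\Delta_j(\cdot,u)$ is increasing, by which we always mean nondecreasing. In the *serial execution*, a ring of $j$ at time $t$ sets
$$X_j(t)=\Delta_j(X(t-),u).$$

For a positive distribution $\pi$ on $\{0,1\}^n$, let $p_j(x)=\pi(x_j=1\mid x_{-j})$. The Gibbs sampler is the program $\Delta_j(x,u)=\mathbf 1\{u\le p_j(x)\}$, with $u$ uniform on $[0,1]$. We call $\pi$ *attractive* if every $p_j$ is increasing. We call it *$b$-soft* if $b\le p_j\le1-b$ everywhere, where $b>0$. Neither condition restricts the degree or the order of the interactions.

### 2.2 Stale Execution

In a *$\tau$-stale execution*, a ring of $j$ at time $t$ writes $\Delta_j(\tilde x,u)$. Each $\tilde x_i$ is some value held by $X_i$ during $[t-\tau,t)$, and $X$ is constant before time zero. These values may be chosen separately for each $i$, by an adversary who knows all past and future rings and seeds. Since $\tau$ is measured in sweeps, a read can miss about $\tau n$ updates. The serial execution is $\tau$-stale for every $\tau>0$.

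This model contains a randomized form of the Stale Synchronous Parallel protocol [2]. Suppose that in each round every variable is updated independently with probability $1-e^{-\ell}$, using values from the ends of the preceding $s+1$ rounds. Identify rounds with time intervals of length $\ell$, and identify a variable's update with its last ring in the interval. The result is a stale execution with $\tau=(s+1)\ell$. For fixed $s$, constant $\tau$ therefore permits $\Theta(n)$ simultaneous updates.

### 2.3 Fields and Bias

Write $|x|=\sum_jx_j$. The model with *external field* $h$, its density of ones, and its *response* are
$$\pi_h(x)\propto\pi(x)e^{h|x|},\qquad m(h)=\tfrac1n\mathbb E_{\pi_h}|x|,\qquad R(h)=m(h)-m(-h).$$
The function $m$ is increasing, since its derivative is a variance divided by $n$.

Let $d_W(\mu,\nu)$ be the least expected fraction of disagreeing coordinates over couplings of $\mu$ and $\nu$. The *worst-case bias* of the Gibbs sampler is
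$$B(\tau)=\sup\ \limsup_{t\to\infty}\ d_W(\mathrm{Law}\,X(t),\pi),$$
where the supremum runs over all $\tau$-stale executions and initial states. A family of models indexed by $n$ is *error tolerant* if
$$\lim_{\tau\downarrow0}\limsup_{n\to\infty}B_n(\tau)=0 .$$

## 3 An Exact Scheduler

When no bias is acceptable, the serial trajectory can be computed speculatively. List the rings in time order as $(j_1,u_1),(j_2,u_2),\dots$. With $P$ workers, one *stage* has the following form in the interface of [1].

```
// x is the state after the first a updates
schedule():  assign updates a+1, ..., a+P, one per worker

push(k):     draft[k] = Delta(j_k, x, u_k)
             // synchronize
             y = x overwritten by draft[a+1], ..., draft[k-1]
             check[k] = Delta(j_k, y, u_k)

pull():      commit check[a+1], check[a+2], ... up to and
             including the first k with check[k] != draft[k]
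             (commit all of them if there is no such k)
```

Up to the first mismatch, every check is evaluated at the true serial state. The committed values are therefore exactly the serial ones.

A *round* is one parallel batch of update evaluations, so a stage costs two rounds. We count rounds and do not charge for distributing the drafts.

We also consider the *$g$-biased* version of a program, for $|g|\le\frac12$. Each ring tosses an extra coin. With probability $(1+g)/2$ it writes $\max(x_j,\Delta_j(x,u))$, and otherwise it writes $\min(x_j,\Delta_j(x,u))$. This preserves monotonicity. At $g=0$ it gives the original chain at half speed. The $g$-biased Gibbs sampler is reversible for $\pi_h$ with $e^h=(1+g)/(1-g)$.

## 4 Principles and Theory

### 4.1 Error tolerance

Under strong dependence, a stale run and a serial run need not contract toward each other. We therefore compare the stale run with serial runs of two nearby models.

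**Theorem 1 (Staleness is at most a field).** *Let $\pi$ be attractive and $b$-soft, let $0<\tau<b$, and put $h=-\ln(1-\tau/b)$. On an extension of the probability space of the clocks and seeds, there are processes $Z^+$ and $Z^-$ with the following properties.*

- *From time $h$ on, $Z^+$ has the law of the serial Gibbs sampler for $\pi_h$ started at all ones, and $Z^-$ has the law of the serial Gibbs sampler for $\pi_{-h}$ started at all zeros.*
- *Almost surely, every $\tau$-stale execution $X$ of the Gibbs sampler for $\pi$ satisfies*
$$Z^-(t)\le X(t)\le Z^+(t)\qquad\text{for all }t\ge h .$$

The field does not depend on $n$ or on the length of the run. The probability of every increasing event, including global events such as connectivity, is bracketed by its probabilities under two serial samplers.

The theorem also controls convergence time. Let $\delta_\pm(t)$ be the total variation distance between the law of $Z^\pm(t)$ and $\pi_{\pm h}$. A stationary serial run for $\pi$ lies in the same bracket as $X$, so the two disagree in at most $|Z^+|-|Z^-|$ coordinates. Hence
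$$d_W(\mathrm{Law}\,X(t),\pi)\le R(h)+\delta_+(t)+\delta_-(t),\qquad t\ge h. \tag{1}$$

The comparison with a field can be reversed, for every model in the class.

**Theorem 2 (Staleness is at least a field).** *Let $\pi$ be attractive and $b$-soft, and let $0<\tau\le1$. The $\tau$-stale execution that always reads the largest admissible values satisfies, from any initial state,*
$$\liminf_{t\to\infty}\tfrac1n\mathbb E|X(t)|\ge m(b^2\tau/2)-\tau .$$
*The execution that always reads the smallest values satisfies*
$$\limsup_{t\to\infty}\tfrac1n\mathbb E|X(t)|\le m(-b^2\tau/2)+\tau .$$

Together, these results reduce error tolerance to a static property of the target.

**Theorem 3 (Criterion for error tolerance).** *If $\pi$ is attractive and $b$-soft, and $0<\tau\le b/2$, then*
$$\tfrac12R(b^2\tau/2)-\tau\ \le\ B(\tau)\ \le\ R(2\tau/b).$$
*In particular, a family of attractive $b$-soft models, with $b$ fixed, is error tolerant if and only if*
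$$\lim_{h\downarrow0}\limsup_{n\to\infty}R_n(h)=0. \tag{2}$$

Condition (2) says that an infinitesimal field cannot make the density of ones jump. This is what we mean by the absence of a first-order transition. If the convex functions $\frac1n\ln\mathbb E_\pi e^{h|x|}$ converge to a free energy $\Lambda(h)$, then (2) is equivalent to differentiability of $\Lambda$ at zero.

### 4.2 Dynamic dependencies

We now drop softness, reversibility and the binary alphabet. A single variable may then control all the others in some states. The next theorem limits how much such dependence a trajectory can encounter. Let $V_T(f)$ be the sum of the absolute jumps of $f(X(t))$ during $[0,T]$ in the serial execution.

**Theorem 4 (Variation of increasing observables).** *Fix a monotone program, an initial state, an integer $T\ge1$, and an increasing function $f$ with values in $[0,1]$. Then*
$$\mathbb EV_T(f)\le2T\sqrt n .$$
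*For the $g$-biased program, with $g$ uniform on $[-\eta,\eta]$ and $0<\eta\le\frac12$,*
$$\mathbb EV_T(f)\le1+\frac{2T+\ln(nT)}{\eta}.$$

The first bound has the right order, as the majority of independently resampled fair bits shows. Applied to the average value that an update would write, the theorem bounds the scheduler's failures.

**Theorem 5 (Exact parallel execution).** *For every monotone program and initial state, the scheduler of Section 3 computes $T$ sweeps of the serial execution, for integer $T\ge1$, in at most*
$$2+\frac{2nT}{P}+4qPT\sqrt n$$
*expected rounds. For the randomly biased program of Theorem 4, the last term is replaced by $O(qP(T+\ln n)/\eta)$, with the expectation also taken over $g$.*

The speedup is thus linear for $P\le n^{1/4}/\sqrt q$, already in the first sweep. With the random bias, it is linear for $P\le\sqrt{\eta n/(q\ln n)}$. The latter exponent cannot be improved.

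**Theorem 6 (Round lower bound).** *For every constant $c>0$, there is a distribution over binary monotone programs with the following property. Suppose an algorithm knows the clocks and seeds, and accesses the program through at most $n^c$ update evaluations per round. If it uses at most $\sqrt n/\ln n-3$ rounds, then it outputs the serial state $X(1)$, from the all-zero start, with probability $o(1)$. The same holds for the $g$-biased programs, uniformly in $|g|\le\frac12$.*

For programs without the bias, the worst-case exponent of the number of rounds lies between $1/2$ and $3/4$. We have not determined it.

## 5 Performance on Specific Models

**Most fields.** Let $\pi$ be attractive and $b$-soft, and draw $g$ uniformly from $[-\eta,\eta]$, where $\eta\le1$. Every $\pi_g$ is attractive and $(b/e)$-soft. Since $0\le m\le1$,
$$\int_{-\eta}^{\eta}\big(m(g+h)-m(g-h)\big)\,dg\le2h .$$
By Theorem 3, for $\tau\le b/(2e)$ the worst-case bias for the target $\pi_g$ is at most $2e\tau/(b\eta)$ on average.

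**Ising models in a field.** On any graph, consider spins $\sigma_j=2x_j-1$ with weight $\exp(\sum J_{ij}\sigma_i\sigma_j+H\sum\sigma_j)$, where $J_{ij}\ge0$ and $H>0$. The mean spin is concave in $H\ge0$ [17], vanishes at zero, and is at most one. Hence $R(h)\le h/(2H)$ for $h\le2H$. If the model is $b$-soft, then
$$B(\tau)\le\frac{\tau}{bH}\qquad\text{for }\tau\le b\min(\tfrac12,H).$$
This holds at every temperature.

**The square lattice.** For the zero-field nearest-neighbor Ising model on growing boxes of $\mathbb Z^2$, the free energy is differentiable in the field at zero exactly when $\beta\le\beta_c=\frac12\ln(1+\sqrt2)$ [18, 19]. This is therefore the exact range of error tolerance. It includes the critical point, far outside Dobrushin's regime.

**Random-cluster models.** Here $x$ is a set of edges, and $\pi(x)\propto v^{|x|}Q^{k(x)}$, where $k(x)$ counts components, $v>0$ and $Q\ge1$. The conditionals are $v/(1+v)$ and $v/(Q+v)$, so the model is attractive and soft on every graph. Its total influence can be of order $n$, as it is on a cycle when $Q>1$. Theorem 1 nevertheless brackets the stale sampler between serial samplers with edge weights $ve^{\pm h}$.

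On boxes of $\mathbb Z^2$, the free energy fails to be differentiable in $v$ exactly when $v=\sqrt Q$ and $Q>4$ [20, 21, 22]. These are precisely the cases that are not error tolerant.

**Limits of the theory.** Attractiveness cannot be dropped from Theorem 3. Give weight 2 to states of even parity and weight 1 to the rest. This model is $\frac13$-soft, has $m(0)=\frac12$ for $n\ge2$, and has the smooth free energy of the uniform distribution. Whenever another variable has changed within the read window, the adversary can select the parity that makes $p_j=\frac23$. Every variable flips at rate at least $\frac13$, so
$$B(\tau)\ge\tfrac16-\tfrac13e^{-(n-1)\tau/3}.$$

Our results also require random update times, and they do not cover unordered labels such as topics. The bias is measured per variable, not in total variation. Theorem 2 uses delays that depend on the values read, and state-independent delays may do less harm. We do not claim that the dependence on $b$ is optimal.

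## A Proof of Theorem 1

We build the comparison process from one *cell* per variable. A cell has private randomness, which includes that variable's clock and seeds. It receives a left-continuous, piecewise constant input. It maintains a hidden bit $W$ and a right-continuous output bit $Z$, whose values up to time $t$ depend only on the private randomness and the input up to $t$. In our cells, $Z$ rises only at rings, so it jumps finitely often in bounded time.

An input is *admissible* if its value at $t$ is a deterministic function of $t$ and the cell's output on $[0,t)$. The *visible rates* of a cell are the jump intensities of $Z$ given the history of $Z$ alone.

**Lemma 1 (Connecting cells).** *Take $n$ independent cells with deterministic initial outputs. Suppose that, for every admissible input $r$, cell $j$ has bounded visible flip rate $\lambda_j(t,r(t),Z_j(t-))$. Feed it the input $r_j(Z(t-))$, where $Z$ is the vector of outputs and $r_j$ is a fixed function. Then $Z$ is the Markov chain in which coordinate $j$ of state $z$ flips at rate $\lambda_j(t,r_j(z),z_j)$.*

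**Proof.** The connected system is defined jump by jump. Fix $j$, and condition on all private randomness of the other cells. Their outputs on $[0,t]$ are then functions of $Z_j$ on $[0,t)$, so the input to cell $j$ is admissible.

Consequently, the flip count of $Z_j$ minus the integral of its stated rate is a martingale in the filtration generated by $Z_j$ and the other cells' entire randomness. This filtration contains that of $Z$. The martingale is adapted to the smaller filtration, so it is a martingale there too.

Under the same conditioning, the other outputs jump at deterministic times until the next jump of $Z_j$, whose time has no finite atoms. Thus two outputs almost surely never jump together. It follows that $Z$ solves the martingale problem of the stated finite-state chain, which has a unique solution. $\square$

The next lemma supplies an output that covers every recent one of the hidden bit, yet has the visible rates of an ordinary Gibbs update. Put $\theta=1-\tau$, and note that $\theta e^\tau<1$.

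**Lemma 2 (Covering cell).** *Given an input $r(t)\in[0,1]$, let $W=1$ at times $t\le0$. Let each ring write $W=\mathbf 1\{u\le a(t)\}$, where*
$$a(t)=1-b\quad(t\le h),\qquad a(t)=\theta r(t)\quad(t>h).$$
*There is a cell with this hidden bit such that, for every admissible input:*

1. *$Z=1$ on $[0,h]$, and afterwards its visible rates are $r(t)$ upward and $1-r(t)$ downward;*
2. *$Z(t)=0$ implies that $W=0$ throughout $[t-\tau,t]$.*

**Proof.** Call the cell *idle* at $t$ if $W=0$ throughout $[t-\tau,t]$. We will let $Z$ fall only when the cell is idle. While $Z=0$, let it rise at the first ring with $u\le r(t)$. This gives the upward rate. It also gives property 2, since any ring that writes $W=1$ raises $Z$.

Consider an interval with $Z=1$ that starts at time $\sigma$, and condition on the output up to $\sigma$. If $\sigma=0$, then $W(\sigma)=1$. Otherwise the seed at $\sigma$ is uniform on $[0,r(\sigma)]$. In that case $W(\sigma)=1$ with probability $\theta$, and the cell is idle with the remaining probability. Later rings are fresh, and the input is a deterministic function of time for as long as the interval lasts.

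Let $d(t)=0$ for $t\le h$, and $d(t)=1-r(t)$ afterwards. Define
$$M(t)=e^{-\int_\sigma^td},\qquad w'=aM-w,$$
$$c(t)=\int_{\max(\sigma,t-\tau)}^t(1-a(s))\,w(s)\,e^{-\int_s^ta}\,ds, \tag{3}$$
with $w(\sigma)=1$ if $\sigma=0$ and $w(\sigma)=\theta$ otherwise. Here $M$ is the desired survival probability. The functions $w$ and $c$ will be its parts on which $W$ is one and on which $W$ has recently fallen.

If $\sigma=0$, then $w(h)=1-b+be^{-h}=\theta$. After time $h$, the function $\theta M$ solves the equation for $w$. In both cases, therefore,
$$w(t)=\theta M(t)\qquad\text{for }t\ge\max(\sigma,h).$$
Since $w'\ge-w$, we have $w(s)\le e^{t-s}w(t)$ for $s\le t$. Substituting in (3) gives $c\le(e^\tau-1)w$. Hence
$$M-w-c\ge(1-\theta e^\tau)M>0\qquad\text{for }t\ge\max(\sigma,h).$$

Using additional private randomness, let $Z$ fall while the cell is idle at rate
$$\kappa(t)=\frac{d(t)M(t)}{M(t)-w(t)-c(t)},$$
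with $\kappa=0$ up to time $h$. This rate is bounded and depends only on the input up to $t$.

It remains to check the survival probability. Let $\tilde M(t)$ be the probability that the interval survives to $t$. Let $\tilde w(t)$ be the probability that it survives with $W(t)=1$. Let $\tilde c(t)$ be the probability that it survives with $W(t)=0$ and the cell not idle. Decomposing by the last fall of $W$ shows that $\tilde c$ is given by (3) with $\tilde w$ in place of $w$. Moreover,
$$\tilde w'=a\tilde M-\tilde w,\qquad \tilde M'=-\kappa(\tilde M-\tilde w-\tilde c).$$
This linear integral system has bounded coefficients, so its solution is unique by Grönwall's inequality. The triple $(M,w,c)$ solves it with the same initial values. Thus $\tilde M=M$, and the visible downward rate is $d$. $\square$

**Proof of Theorem 1.** The conditionals of $\pi_h$ are
$$p_j^h=\frac{p_j}{p_j+(1-p_j)e^{-h}}=\frac{p_j}{1-(1-p_j)\tau/b}\ \ge\ \frac{p_j}{\theta}, \tag{4}$$
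because $1-p_j\ge b$. Connect $n$ covering cells with inputs $p_j^h(Z(t-))$, and call the output $Z^+$. By Lemmas 1 and 2, it has the required law.

Let $X$ be any $\tau$-stale execution on the same clocks and seeds. We show $X\le W$ by induction over rings. This holds initially, and it is preserved up to time $h$ because $p_j\le1-b$. At a later ring, the values read satisfy
$$\tilde x\le\sup_{s\in[t-\tau,t)}W(s)\le Z^+(t-),$$
by the induction hypothesis and property 2. Attractiveness and (4) give
$$p_j(\tilde x)\le p_j(Z^+(t-))\le\theta p_j^h(Z^+(t-)).$$
The right side is the threshold used by $W_j$, so the inequality is preserved. Hence $X\le W\le Z^+$.

To construct $Z^-$, apply the same argument to $1-X$, the distribution $x\mapsto\pi(1-x)$, and the seeds $1-u$. $\square$

## B Proof of Theorem 2

We need the opposite kind of cell. Its output must be covered by recent ones of the hidden bit, while falling at a reduced rate. We achieve this by postponing falls in a first-in, first-out queue, where a new one cancels a pending fall. Put $\varepsilon=b^2\tau/2$. Since $b\le\frac12$, we have $\varepsilon\le\frac18$.

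**Lemma 3 (Covered cell).** *Given an input $p(t)\in[b,1-b]$, let $W=0$ at times $t\le0$, and let each ring write $W=\mathbf 1\{u\le p(t)\}$. There is a cell with this hidden bit and $Z(0)=0$ such that, for every admissible input:*

1. *its visible rates are $p(t)$ upward and $d(t)=(1-\varepsilon)(1-p(t))$ downward;*
2. *$Z(t-)=1$ implies that $W=1$ somewhere in $[t-\tau,t)$.*

**Proof.** Let $Z$ rise whenever a one is written to $W$. This gives the upward rate. Condition on the output up to a rise at time $\sigma$. Then $W(\sigma)=1$, and the input is deterministic for as long as $Z$ stays at one. Define
$$M(t)=e^{-\int_\sigma^td},\qquad c'=\varepsilon(1-p)M-c,\quad c(\sigma)=0,\qquad w=M-c .$$
The ratio $\gamma=c/M$ satisfies $\gamma'=\varepsilon(1-p)-(1-d)\gamma$, and $1-d\ge b$. Therefore
$$0\le c\le\frac{\varepsilon}{b}M=\frac{b\tau}{2}M. \tag{5}$$
In particular, $w>0$.

Put $\rho(t)=e^{\int_\sigma^tp}$, and define the cumulative arrivals and services by
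$$A(t)=\int_\sigma^t(1-p)\,w\rho,\qquad S(t)=\int_\sigma^td\,M\rho .$$
Both are continuous and strictly increasing. Differentiation gives $A-S=c\rho\ge0$.

If $W$ falls at time $s$, let $Z$ fall at the time $\varphi(s)$ defined by $S(\varphi(s))=A(s)$, unless a one is written first. This rule uses only past input, and $\varphi(s)\ge s$. Since $d\ge7b/8$ and $b\tau\le\frac12$,
$$\begin{aligned}
S(s+\tau)-S(s)&\ge\rho(s)\big(M(s)-M(s+\tau)\big)\\
&\ge\rho(s)M(s)\big(1-e^{-7b\tau/8}\big)>\rho(s)M(s)\frac{b\tau}{2}.
\end{aligned}$$
By (5), this exceeds $A(s)-S(s)$. Thus $\varphi(s)<s+\tau$, which proves property 2.

Let $\tilde w(t)$ and $\tilde c(t)$ be the probabilities that the interval survives to $t$ with $W(t)=1$ and with $W(t)=0$, respectively. Decomposing by the last fall of $W$ gives
$$\tilde w'=-(1-p)\tilde w+p\tilde c,$$
$$\tilde c(t)=\frac1{\rho(t)}\int_\sigma^t(1-p(s))\,\tilde w(s)\rho(s)\,\mathbf 1\{A(s)>S(t)\}\,ds .$$
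The pair $(w,c)$ satisfies the first equation by its definition. It satisfies the second because the integral then equals $A(t)-S(t)$. By uniqueness, $\tilde w+\tilde c=M$, so the visible downward rate is $d$. $\square$

**Proof of Theorem 2.** Connect $n$ covered cells with inputs $p_j(Z(t-))$. By Lemma 1, the output $Z$ is an irreducible chain with upward rates $p_j$ and downward rates $(1-\varepsilon)(1-p_j)$. It is reversible for the field $-\ln(1-\varepsilon)\ge\varepsilon$. Hence
$$\lim_{t\to\infty}\tfrac1n\mathbb E|Z(t)|\ge m(\varepsilon).$$

Let $X$ be the execution that reads $\bar X(t)=\sup_{s\in[t-\tau,t)}X(s)$. Initially $W\le X$. If this holds before time $t$, then property 2 gives $Z(t-)\le\bar X(t)$. By attractiveness, a ring at $t$ preserves $W\le X$. Thus $Z(t-)\le\bar X(t)$ at all times.

Finally, $\bar X_j(t)$ can differ from $X_j(t)$ only if $j$ rings during $[t-\tau,t]$. This has probability at most $\tau$, which proves the first claim. The second follows by exchanging zeros and ones. $\square$

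## C Proof of Theorem 3

The serial samplers in Theorem 1 are irreducible, so $\delta_\pm(t)\to0$. For $\tau\le b/2$ we have $-\ln(1-\tau/b)\le2\tau/b$. The upper bound now follows from (1).

For the lower bound, note that
$$d_W(\mathrm{Law}\,X(t),\pi)\ge\big|\tfrac1n\mathbb E|X(t)|-m(0)\big| .$$
By Theorem 2, $B(\tau)$ is at least both $m(b^2\tau/2)-m(0)-\tau$ and $m(0)-m(-b^2\tau/2)-\tau$. Average these two bounds. Letting $n\to\infty$ and then $\tau\downarrow0$ gives the criterion. $\square$

## D Proof of Theorem 4

Split each update into an upward and a downward part. Let $U_{j,u}$ replace $x_j$ by $\max(x_j,\Delta_j(x,u))$, and let $D_{j,u}$ replace it by the minimum. Both maps preserve order. Define
$$L^+f=\sum_j\mathbb E_u[f\circ U_{j,u}-f],\qquad L^-f=\sum_j\mathbb E_u[f\circ D_{j,u}-f].$$
The serial generator is $L=L^++L^-$. Its semigroup $H_t=e^{tL}$ preserves increasing functions.

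Put $G=L^+-L^-$. For increasing $f$, the value $Gf(x)$ is the expected rate of absolute change of $f$ at $x$. Therefore
$$\mathbb EV_T(f)=\int_0^TH_tGf(X(0))\,dt .$$

**Lemma 4.** *For increasing $f$ and $t>0$,*
$$H_tGf\le\Big(2+\frac1t\Big)\int_0^tH_{t-s}GH_sf\,ds .$$

**Proof.** With independent seeds for the two maps,
$$(L^+L^--L^-L^+)f(x)=\sum_{i,j}\mathbb E\big[f(D_jU_ix)-f(U_iD_jx)\big].$$
For $i\ne j$, we have $D_jU_ix\ge U_iD_jx$. Indeed, on the left the upward update reads $x\ge D_jx$, and the downward update reads $U_ix\ge x$. These terms are therefore nonnegative.

For $i=j$, we have $D_jU_jx\ge D_jx$ and $U_jD_jx\le U_jx$. These terms sum to at least $-Gf(x)$. Hence
$$(GL-LG)f=2(L^+L^--L^-L^+)f\ge-2Gf .$$

Let $\psi(s)=H_{t-s}GH_sf$. Applying the last inequality to the increasing function $H_sf$ gives $\psi'\ge-2\psi$. Thus $\psi(s)\ge e^{-2s}H_tGf$. Integrate over $s$, and use $2/(1-e^{-2t})\le2+1/t$. $\square$

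**Proof of Theorem 4.** Let $\Gamma(f)=L(f^2)-2fLf$ be the expected rate of squared change of $f$. The total ring rate is $n$, so $Gf\le\sqrt{n\Gamma(f)}$. Differentiating $H_{t-s}(H_sf)^2$ in $s$ gives
$$\int_0^tH_{t-s}\Gamma(H_sf)\,ds=H_t(f^2)-(H_tf)^2\le\tfrac14 .$$
Lemma 4 and Cauchy–Schwarz now yield, at every state,
$$H_tGf\le\Big(2+\frac1t\Big)\frac{\sqrt{nt}}2 .$$
The integral of the right side over $[0,1]$ is $\frac53\sqrt n$. Restarting at each integer time proves the first claim.

The biased program has operators
$$L_g=\tfrac{1+g}2L^++\tfrac{1-g}2L^-,\qquad G_g=\tfrac{1+g}2L^+-\tfrac{1-g}2L^- .$$
Thus $\partial_gL_g=G/2$, and $Gf\ge G_gf$ for increasing $f$. Write $H^g_t=e^{tL_g}$. Duhamel's formula and Lemma 4, applied to the biased program, give
$$\partial_gH_t^gf=\frac12\int_0^tH^g_{t-s}GH^g_sf\,ds\ \ge\ \frac{H_t^gG_gf}{2(2+1/t)} .$$
Since $0\le H_t^gf\le1$, the average of $H_t^gG_gf$ over $g\in[-\eta,\eta]$ is at most $(2+1/t)/\eta$. Integrate this over $[1/n,T]$, and use $G_gf\le n$ on $[0,1/n]$. $\square$

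## E Proof of Theorem 5

Let $X_k$ now denote the serial state after $k$ updates. Let $N$ be the number of rings in $[0,T]$. It has mean $nT$ and is independent of the i.i.d. sequence $(j_k,u_k)$.

Call update $k$ *fragile* if $\Delta_{j_k}(X_l,u_k)$ is not constant over $\max(0,k-P)\le l<k$. A stage with a mismatch ends at a fragile update, and different stages end at different updates. Every other stage, except possibly the last, commits $P$ updates. The number of stages is therefore at most
$$1+N/P+\#\{\text{fragile }k\le N\}. \tag{6}$$

For a fresh uniform index $j$ and a fresh seed $u$, put
$$\iota_l=\Pr_{j,u}\big[\Delta_j(X_l,u)\ne\Delta_j(X_{l-1},u)\big].$$
Given the earlier updates, update $k$ is fragile with probability at most the sum of $\iota_l$ over $\max(1,k-P+1)\le l<k$. Hence the expected number of fragile updates is at most $P\,\mathbb E\sum_{l\le N}\iota_l$.

Consider the increasing function
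$$\Phi(x)=\frac1{qn}\sum_j\mathbb E_u\Delta_j(x,u)\in[0,1].$$
Consecutive states differ in at most one coordinate, so they are comparable. By monotonicity, all the integer differences $\Delta_j(X_l,u)-\Delta_j(X_{l-1},u)$ have the same weak sign. It follows that
$$\iota_l\le q\,|\Phi(X_l)-\Phi(X_{l-1})| .$$
By Theorem 4, $\mathbb E\sum_{l\le N}\iota_l\le2qT\sqrt n$. Substitute in (6), and multiply by two rounds per stage.

In the biased program, the value written can differ between two states only if $\Delta_j$ or $x_j$ differs. Hence $\iota_l\le q|\Phi(X_l)-\Phi(X_{l-1})|+1/n$, with the same $\Phi$. The second part of Theorem 4 gives $\mathbb E\sum_{l\le N}\iota_l=O(q(T+\ln n)/\eta)$. $\square$

## F Proof of Theorem 6

We embed pointer chasing in a monotone program, using the dual-rail encoding familiar from monotone circuits [23]. Put
$$K=\lfloor\sqrt n/\ln n\rfloor,\qquad k=\lceil(c+2)\log_2n\rceil,\qquad w=\lfloor n/(2kK)\rfloor=\Theta(\sqrt n).$$

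**The program.** Create groups $(\ell,i,a)$ of $w$ variables each, for layers $\ell\le K$, positions $i\le k$ and bits $a\in\{0,1\}$. Any remaining variables always write zero. A group is *active* if it contains a one. Each layer is in exactly one of three conditions:

- It is *incomplete* if, for some position, neither group is active.
- It *spells* $y\in\{0,1\}^k$ if its active groups are exactly the groups $(\ell,i,y_i)$.
- Otherwise it is *overfull*.

Draw independent uniform functions $F_\ell:\{0,1\}^k\to\{0,1\}^k$ for $\ell<K$. Variables in $(1,i,a)$ write $\mathbf 1\{a=0\}$. Variables in $(\ell+1,i,a)$ write zero if layer $\ell$ is incomplete, $\mathbf 1\{F_\ell(y)_i=a\}$ if it spells $y$, and one if it is overfull.

Raising variables in a layer that spells $y$ either preserves $y$ or makes the layer overfull. An overfull layer stays overfull. The program is therefore monotone.

**The serial run.** Put $y^1=0^k$ and $y^{\ell+1}=F_\ell(y^\ell)$. From the all-zero state, layer $\ell+1$ remains zero until layer $\ell$ spells $y^\ell$. After that, only its $k$ correct groups can become active, and they remain active.

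Each correct group activates at rate at least $w/4$, even in the biased program. The expected time until layer $K$ spells $y^K$ is thus at most $4K(1+\ln k)/w=o(1)$. With probability $1-o(1)$, the last layer of $X(1)$ spells $y^K$.

**The queries.** Each update evaluation can be answered from at most one value $F_\ell(y)$, so we may let the algorithm query these values directly. We may also generate the functions as follows. Draw independent uniform strings $y^2,\dots,y^K$ and independent uniform functions $F'_\ell$. Let $F_\ell$ agree with $F'_\ell$, except that $F_\ell(y^\ell)=y^{\ell+1}$.

Consider a modified oracle that, in round $r$, answers with $F_\ell$ for $\ell\le r$ and with $F'_\ell$ for $\ell>r$. Against this oracle, the queries of round $r$ are independent of $y^{r+1},\dots,y^K$. The true and modified runs can differ only if some query in a round $r$ equals $(\ell,y^\ell)$ with $\ell>r$. This has probability at most $Kn^c2^{-k}=o(1)$.

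After at most $K-2$ rounds, the output of the modified run is independent of $y^K$. Its last layer therefore spells $y^K$ with probability at most $2^{-k}$. Adding the three probabilities shows that the algorithm outputs $X(1)$ with probability $o(1)$. $\square$
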